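# Exact Relaxation Intervals for Parallel Multisplitting Methods with a Given Symmetric H-Matrix, and Sharp Bounds without Symmetry

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Frommer and Mayer proved that extrapolated multisplitting methods built from compatible splittings of a real H-matrix $A$ converge for $0<\omega<2/(1+\rho)$, where $\rho$ is the spectral radius of the absolute Jacobi matrix. We ask for the largest interval $(0,\omega^*)$ on which all these methods converge when $A$ is fixed. Let $\kappa$ be the least $t\ge0$ for which $\langle A\rangle|x|\le t|Ax|$ has a real solution $x\ne0$. If $A$ is symmetric with positive diagonal, then $\omega^*=1+\kappa$, and this number is NP-hard to compute. For every real H-matrix, $1+c\kappa\le\omega^*\le1+\kappa$ with $c=3/(2+\sqrt2)=0.8786\ldots$, and $c$ is best possible. Moreover $\omega^*\le2/(1+\rho^2)$, which is attained for every $\rho\in(0,1)$.

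## 1. INTRODUCTION

The multisplitting methods of O'Leary and White [8] solve $Ax=b$ by forming a weighted combination of several splitting iterations. Frommer and Mayer [2, Theorem 4.1] showed that, for an H-matrix and compatible splittings, the combination may be extrapolated with any parameter $0<\omega<2/(1+\rho)$. Intervals of this kind were later obtained for many related methods; see, for example, [11].

Over the class of all H-matrices with a given $\rho$, the relaxed Jacobi method already shows that this interval cannot be enlarged. The exact convergence domains for H-matrices known to us, such as that of Neumaier and Varga [7] for SSOR, also refer to whole classes of matrices. In applications, however, the matrix is given, and it is the splittings, the overlap and the weights that vary. We therefore ask how far the theorem of Frommer and Mayer can be improved for each individual matrix. We know of no earlier answer to this question.

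For a symmetric H-matrix with positive diagonal we determine the optimal interval exactly. Its endpoint is always decided by a single splitting. For a Stieltjes matrix this is a block Jacobi splitting with at most two blocks, so no choice of overlap, weights or number of blocks is worse. The main obstacle is that diagonal weights destroy symmetry and allow nonreal eigenvalues; the result for positive definite matrices in [8] requires scalar weights. We overcome it by an energy inequality for the transposed iteration matrix.

For an arbitrary real H-matrix we determine the admissible overrelaxation $\omega-1$ up to the factor $3/(2+\sqrt2)$, and we show that this factor is sharp for our bound. We also prove that, whatever further structure $A$ may have, some compatible splitting fails to converge for every $\omega\ge2/(1+\rho^2)$.

Several tools come from elsewhere. Lemma 3.3 uses the averaging argument behind Kingman's theorem on the logarithmic convexity of the Perron root [6]. Lemma 3.4 adapts the random hyperplane rounding of Goemans and Williamson [5], in the form with multiplied angles used by Avidor and Zwick [1]. The reduction from the maximum cut problem in Corollary 4.5 is in the spirit of Poljak and Rohn [9].

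Section 2 states the problem, Section 3 contains the lemmas, and Section 4 contains the theorems and examples.

## 2. COMPATIBLE MULTISPLITTINGS

Inequalities and absolute values of vectors and matrices are meant entrywise. Let $A=D-B\in\mathbb R^{n\times n}$, where $D$ is the diagonal part of $A$, and let $\langle A\rangle=|D|-|B|$. Throughout, $A$ is an *H-matrix*, that is, $\langle A\rangle$ is nonsingular with $\langle A\rangle^{-1}\ge0$. Then $J=|D|^{-1}|B|$ has spectral radius $\rho=\rho(J)<1$. An H-matrix with $A=\langle A\rangle$ is an *M-matrix*, and a symmetric M-matrix is a *Stieltjes matrix*.

DEFINITION 2.1. A *compatible multisplitting* of $A$ is a finite family of triples $(M_k,N_k,E_k)$ of real matrices such that

(i) $A=M_k-N_k$, and the diagonal part of $M_k$ is $D$,

(ii) $\langle A\rangle=\langle M_k\rangle-|N_k|$,

(iii) the $E_k$ are nonnegative diagonal matrices with sum $I$.

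These are the hypotheses of [2, Theorem 4.1]; the name follows [3]. The relaxed method is

$$x^{m+1}=(1-\omega)x^m+\omega\sum_kE_kM_k^{-1}(N_kx^m+b).\tag{1}$$

Its iteration matrix is $(1-\omega)I+\omega T$, where $T=\sum_kE_kM_k^{-1}N_k$. Convergence always means convergence for every $x^0$.

DEFINITION 2.2. We denote by $\omega^*=\omega^*(A)$ the largest number such that (1) converges for all $\omega\in(0,\omega^*)$ and all compatible multisplittings of $A$. We put

$$\kappa=\kappa(A)=\min\{t\ge0:\ \langle A\rangle|x|\le t|Ax|\ \text{ for some } x\in\mathbb R^n\setminus\{0\}\}.$$

The theorem of Frommer and Mayer says that $\omega^*\ge2/(1+\rho)$. In particular, $\rho(T)<1$. Changing the signs of rows of $A$ changes neither $\rho$, nor $\kappa$, nor the set of matrices $T$. We may therefore assume from now on that *the diagonal of $A$ is positive*.

Our examples of divergence are the following splittings. For $\sigma\in\{-1,1\}^n$ let $S=\operatorname{diag}(\sigma)$. Let $N_\sigma$ retain the entries $b_{ij}$ of $B$ with $\sigma_i\sigma_jb_{ij}<0$ and be zero elsewhere, and let $M_\sigma=A+N_\sigma$. The single triple $(M_\sigma,N_\sigma,I)$ is a compatible multisplitting, which we call a *sign splitting*. It satisfies

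$$SM_\sigma S=\langle M_\sigma\rangle,\qquad SN_\sigma S=-|N_\sigma|,\qquad SAS=\langle M_\sigma\rangle+|N_\sigma|.\tag{2}$$

For an M-matrix it is the block Jacobi splitting for the two index sets on which $\sigma=1$ and $\sigma=-1$.

## 3. NOTATION AND AUXILIARY RESULTS

We write $e=(1,\dots,1)^T$. We use the standard facts on nonnegative matrices and regular splittings from [10]. In particular, let $R\ge0$. If $Ru\ge ru$ for some nonzero $u\ge0$, then $\rho(R)\ge r$. If $Ru\le ru$ for some $u>0$, then $\rho(R)\le r$.

In a compatible multisplitting each $\langle M_k\rangle$ is an M-matrix and $|M_k^{-1}|\le\langle M_k\rangle^{-1}$ [2, Lemmas 3.2 and 3.4]. With

$$P=\sum_kE_kM_k^{-1},\qquad Q=\sum_kE_k\langle M_k\rangle^{-1},\qquad \hat T=\sum_kE_k\langle M_k\rangle^{-1}|N_k|$$

we therefore have

$$T=I-PA,\qquad |P|\le Q,\qquad |T|\le\hat T=I-Q\langle A\rangle.\tag{3}$$

For $0\le t\le1$ put

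$$\Delta(t)=\{\lambda\in\mathbb C:\ t|1-\lambda|^2\le1-|\lambda|^2\}.$$

This is the closed disc with diameter $[-(1-t)/(1+t),\,1]$. It is convex and contains $0$.

LEMMA 3.1.

(a) *If the eigenvalues of $T$ lie in $\Delta(t)$ for every compatible multisplitting, then $\omega^*\ge1+t$.*

(b) *If $\lambda$ is an eigenvalue of $T$, then (1) fails to converge for all $\omega\ge1+(1-|\lambda|^2)/|1-\lambda|^2$.*

*Proof.* Both parts follow from $\rho(T)<1$ and the identity

$$1-|1-\omega+\omega\lambda|^2=\omega\left[1-|\lambda|^2-(\omega-1)|1-\lambda|^2\right].\qquad\blacksquare$$

Let $\mu_\sigma=\rho(\langle M_\sigma\rangle^{-1}|N_\sigma|)$ and $\mu=\max_\sigma\mu_\sigma$. Since regular splittings of $\langle A\rangle$ converge, $\mu<1$.

LEMMA 3.2. *We have $\kappa=(1-\mu)/(1+\mu)\in(0,1]$. There is a sign splitting for which (1) fails to converge for all $\omega\ge1+\kappa$.*

*Proof.* Choose $\sigma$ with $\mu_\sigma=\mu$ and a nonzero $u\ge0$ with $|N_\sigma|u=\mu\langle M_\sigma\rangle u$. For $x=Su$, (2) gives $M_\sigma^{-1}N_\sigma x=-\mu x$ and

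$$\langle A\rangle|x|=\frac{1-\mu}{1+\mu}\,SAx.\tag{4}$$

Thus $t=(1-\mu)/(1+\mu)$ is admissible in Definition 2.2.

Conversely, let $\langle A\rangle|x|\le t|Ax|$ with $x\ne0$ and $0\le t<1$. Put $u=|x|$ and choose $\sigma$ with $x=Su$. We claim that $\langle A\rangle u\le tSAx$. In rows where $SAx$ is nonnegative, this is the hypothesis. In the other rows it follows from $\langle A\rangle u\le SAx$ and $t<1$. By (2) the claim reads

$$(1-t)\langle M_\sigma\rangle u\le(1+t)|N_\sigma|u.$$

Multiplying by $\langle M_\sigma\rangle^{-1}\ge0$, we get $\mu\ge\mu_\sigma\ge(1-t)/(1+t)$, that is, $t\ge(1-\mu)/(1+\mu)$.

The last assertion is Lemma 3.1(b) with $\lambda=-\mu$. ∎

The next lemma transfers information from the sign splittings to an arbitrary compatible multisplitting. For $\varepsilon=\pm1$ let $T^{\varepsilon}=(\hat T+\varepsilon T)/2$, the superscript being an index. These two matrices are nonnegative, and

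$$\hat T=\sum_\varepsilon T^\varepsilon,\qquad T=\sum_\varepsilon\varepsilon T^\varepsilon.$$

LEMMA 3.3. *Let $a>0$ with $\tanh a<\kappa$. Let $\sigma$ be a random element of $\{-1,1\}^n$ with any distribution, and put $f_{ij}^\varepsilon=\operatorname{Prob}(\varepsilon\sigma_i\sigma_j=-1)$. Then there is a vector $v>0$ with*

$$\sum_{j,\varepsilon}T_{ij}^\varepsilon\exp(2af_{ij}^\varepsilon)\,\frac{v_j}{v_i}\le1,\qquad i=1,\dots,n.\tag{5}$$

*Proof.* Put $t=\tanh a$, so that $(1+t)/(1-t)=\exp(2a)$. First fix $\sigma$. By (2),

$$\langle A\rangle-tSAS=(1-t)\langle M_\sigma\rangle-(1+t)|N_\sigma|.$$

This is a regular splitting whose iteration matrix has spectral radius $\mu_\sigma(1+t)/(1-t)<1$, by Lemma 3.2. Hence $\langle A\rangle-tSAS$ has a nonnegative inverse, and

$$u=u^\sigma=(\langle A\rangle-tSAS)^{-1}e>0.$$

From $SAS\ge\langle A\rangle$ we get $(1-t)SASu\ge(\langle A\rangle-tSAS)u=e$, so $SASu>0$. Therefore (3) yields

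$$(\hat T-tSTS)u=(1-t)u-Q\langle A\rangle u+t(SPS)(SASu)\le(1-t)u-Qe\le(1-t)u.$$

The $(i,j)$ entry of $\hat T-tSTS$ is $\sum_\varepsilon T^\varepsilon_{ij}(1-t\varepsilon\sigma_i\sigma_j)$. Dividing row $i$ by $(1-t)u_i$, we obtain

$$\sum_{j,\varepsilon}T_{ij}^\varepsilon\exp\left[a(1-\varepsilon\sigma_i\sigma_j)+\log u_j^\sigma-\log u_i^\sigma\right]\le1.$$

Now take the expectation over $\sigma$. Jensen's inequality gives (5) with $v_i=\exp(\mathbb E\log u_i^\sigma)$. ∎

For the rest of the paper let

$$c=\frac3{2+\sqrt2}=0.87867\ldots,\qquad g(\theta)=c\,\frac{1-\cos\theta}2 .$$

Note that $c^2<0.773$.

LEMMA 3.4. *Let $\zeta_1,\dots,\zeta_n$ be complex numbers of modulus one. There is a random $\sigma\in\{-1,1\}^n$ such that*

$$\operatorname{Prob}(\varepsilon\sigma_i\sigma_j=-1)\ge g\big(\arg(\varepsilon\zeta_j/\zeta_i)\big)\qquad\text{for all } i,j \text{ and } \varepsilon=\pm1.$$

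*Proof.* Define $p$ by $(1-8p)/\pi=c/(2\sqrt2)$; then $0<p<0.004$. Let $m=7$ with probability $p$ and $m=1$ otherwise. Independently, let $\varphi$ be uniform on $[0,2\pi)$. Put

$$\sigma_j=\operatorname{sign}\operatorname{Re}\big(\exp(\mathrm i\varphi)\zeta_j^m\big),$$

which is $\pm1$ almost surely. Since $m$ is odd, replacing $\zeta_j$ by $-\zeta_j$ reverses $\sigma_j$. A random line through the origin separates two unit vectors at an angle $\psi\in[0,\pi]$ with probability $\psi/\pi$. So if $\theta\in[0,\pi]$ is the angle between $\zeta_i$ and $\varepsilon\zeta_j$, the probability in question is

$$f(\theta)=\frac{(1-p)\theta+p\arccos(\cos7\theta)}{\pi}.$$

We show that $f\ge g$ on three intervals.

On $[5\pi/7,\pi]$ we have $\arccos(\cos7\theta)=|6\pi-7\theta|$, whence $f(\theta)\ge(1-8p)\theta/\pi+6p$. The right side is the tangent to $g$ at $3\pi/4$, because $g(3\pi/4)=3/4$ and $g'(3\pi/4)=c/(2\sqrt2)$. Since $g$ is concave on this interval, $f\ge g$ there.

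On $(4\pi/7,5\pi/7)$ we have $f'=(1+6p)/\pi<0.33$ and $g'\ge(c/2)\sin(5\pi/7)>0.34$. Thus $f-g$ decreases to its nonnegative value at $5\pi/7$.

On $(0,4\pi/7]$ the function $g(\theta)/\theta$ increases, because $\tan(\theta/2)<\theta$ there. Since $g(4\pi/7)<0.54<4(1-p)/7$, it follows that $g(\theta)\le(1-p)\theta/\pi\le f(\theta)$. ∎

LEMMA 3.5. *For all $a>0$ and all real $\theta$,*

$$\exp\big(-2ag(\theta)+\mathrm i\theta\big)\in\Delta(c\tanh a).$$

*Proof.* Call this point $z$, and put $y=ag(\theta)$ and $r=|z|=\exp(-2y)$. Then

$$1-|z|^2=4r\sinh y\cosh y,\qquad|1-z|^2=4r\left(\sinh^2y+\frac y{ca}\right).$$

It therefore suffices to prove, for $y\ge0$, that

$$\Phi(y)=\coth a\,\sinh y\cosh y-c\sinh^2y-\frac ya\ge0.$$

We use $\coth(3/2)>1.104$.

Let $a\ge3/2$. The function $\coth^2a-a^{-2}$ is increasing, by Lazarević's inequality $(\sinh a/a)^3>\cosh a$. At $a=3/2$ it exceeds $0.774>c^2$. Hence

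$$\Phi'(y)=\coth a\cosh2y-c\sinh2y-\frac1a\ge\sqrt{\coth^2a-c^2}-\frac1a\ge0,$$

and the claim follows from $\Phi(0)=0$.

Let $a\le3/2$, and put $\Lambda=\coth a-1/a$. The function $\Lambda/a=\sum_{k\ge1}2/(a^2+k^2\pi^2)$ is decreasing, so $\Lambda/a>0.291>3c^2/8$. Furthermore,

$$\sinh y\cosh y-y=\int_0^y2\sinh^2s\,ds\ge\int_0^y\frac{2\sinh^2s\cosh s}{\cosh y}\,ds=\frac{2\sinh^3y}{3\cosh y}.$$

By the inequality of the arithmetic and geometric means,

$$\Phi(y)\ge\frac{2\sinh^3y}{3a\cosh y}+\Lambda\sinh y\cosh y-c\sinh^2y\ge\left(\sqrt{\frac{8\Lambda}{3a}}-c\right)\sinh^2y\ge0.\qquad\blacksquare$$

## 4. CONVERGENCE AND DIVERGENCE RESULTS

We begin with the symmetric case, where the bound of Lemma 3.2 is exact.

THEOREM 4.1. *Let $A$ be a real symmetric H-matrix with positive diagonal, and let $\omega>0$. Then (1) converges for all compatible multisplittings of $A$ if and only if $\omega<1+\kappa$. Moreover,*

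$$\omega^*-1=\kappa=\min_{x\in\mathbb R^n\setminus\{0\}}\frac{|x|^T\langle A\rangle|x|}{x^TAx}.\tag{6}$$

*Proof.* We write $\preceq$ for the positive semidefinite order. The Stieltjes matrices $\langle A\rangle$ and $\langle M_\sigma\rangle$ are positive definite. So is $A$, since $x^TAx\ge|x|^T\langle A\rangle|x|$. The matrix $|N_\sigma|$ is symmetric, and $\mu_\sigma\le\mu$ gives $|N_\sigma|\preceq\mu\langle M_\sigma\rangle$. By (2),

$$(1+\mu)\langle A\rangle-(1-\mu)SAS=2\big(\mu\langle M_\sigma\rangle-|N_\sigma|\big),$$

and so

$$\kappa\,SAS\preceq\langle A\rangle\qquad\text{for all }\sigma.\tag{7}$$

Thus the quotient in (6) is at least $\kappa$. It equals $\kappa$ for the vector in (4).

Put $G=\langle A\rangle^{-1}$, a symmetric, nonnegative and positive definite matrix, and let $F(w)=|w|^TG|w|$ for $w\in\mathbb R^n$. Inverting (7) gives $\kappa G\preceq SA^{-1}S$. Choosing $S$ with $w=S|w|$, we get

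$$\kappa F(w)\le w^TA^{-1}w\qquad\text{for all }w\in\mathbb R^n.\tag{8}$$

Now take any compatible multisplitting and any $w\in\mathbb R^n$, and put $w'=T^Tw$. By (3) and the symmetry of $A$,

$$A^{-1}(w-w')=P^Tw,\qquad\langle A\rangle Q^T|w|\le|w|-|w'|.$$

Since $G\ge0$, it follows that

$$|A^{-1}(w-w')|\le Q^T|w|\le G(|w|-|w'|).$$

Apply (8) to $w-w'$ and use $|w-w'|\le|w|+|w'|$. This gives the energy inequality

$$\kappa F(w-w')\le(w-w')^TA^{-1}(w-w')\le(|w|+|w'|)^TG(|w|-|w'|)=F(w)-F(w').\tag{9}$$

To treat nonreal eigenvalues, define for $z\in\mathbb C^n$

$$\tilde F(z)=\int_0^{2\pi}F\big(\operatorname{Re}(\exp(\mathrm i\varphi)z)\big)\,d\varphi .$$

Then $\tilde F(z)>0$ for $z\ne0$, and $\tilde F(\alpha z)=|\alpha|^2\tilde F(z)$ for $\alpha\in\mathbb C$. Let $T^Tz=\lambda z$ with $z\ne0$. For $w=\operatorname{Re}(\exp(\mathrm i\varphi)z)$ we have $w'=\operatorname{Re}(\exp(\mathrm i\varphi)\lambda z)$, because $T$ is real. Integrating (9) over $\varphi$ yields

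$$\kappa|1-\lambda|^2\tilde F(z)\le(1-|\lambda|^2)\tilde F(z).$$

Hence $\lambda\in\Delta(\kappa)$. Lemma 3.1(a) gives convergence for $\omega<1+\kappa$, and Lemma 3.2 gives the converse. ∎

Without symmetry, $\omega^*$ can be smaller than $1+\kappa$. The next theorem determines the largest possible loss.

THEOREM 4.2. *For every real H-matrix,*

$$1+\frac{3}{2+\sqrt2}\,\kappa\le\omega^*\le1+\kappa.$$

*The constant $3/(2+\sqrt2)$ cannot be increased, even for $n=4$.*

*Proof.* The upper bound is Lemma 3.2. For the lower bound, take any compatible multisplitting and let $Tx=\lambda x$ with $0\neq x\in\mathbb C^n$. Write $x_j=|x_j|\zeta_j$ with $|\zeta_j|=1$. Fix $a>0$ with $\tanh a<\kappa$. Let $v$ be the vector that Lemma 3.3 provides for the random signs of Lemma 3.4, and choose $i$ to maximize $|x_i|/v_i$. Then $x_i\ne0$ and $|x_j|/|x_i|\le v_j/v_i$ for all $j$.

Put $\theta_{j\varepsilon}=\arg(\varepsilon\zeta_j/\zeta_i)$. Row $i$ of $Tx=\lambda x$ can be written as

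$$\lambda=\sum_{j,\varepsilon}q_{j\varepsilon}\exp\big(-2ag(\theta_{j\varepsilon})+\mathrm i\theta_{j\varepsilon}\big),\qquad q_{j\varepsilon}=T_{ij}^\varepsilon\exp\big(2ag(\theta_{j\varepsilon})\big)\frac{|x_j|}{|x_i|}\ge0 .$$

Since $g(\theta_{j\varepsilon})\le f^\varepsilon_{ij}$, inequality (5) gives $\sum q_{j\varepsilon}\le1$. By Lemma 3.5, $\lambda$ is thus a convex combination of $0$ and points of $\Delta(c\tanh a)$, so it lies in that disc. Letting $\tanh a$ increase to $\kappa$, we obtain $\lambda\in\Delta(c\kappa)$. Lemma 3.1(a) gives $\omega^*\ge1+c\kappa$.

For sharpness, let $0<\rho<1$ and

$$A=\begin{pmatrix}1&-\rho&0&0\\0&1&-\rho&0\\0&0&1&-\rho\\ \rho&0&0&1\end{pmatrix}.$$

For every $\sigma$ the product of the four nonzero numbers $\sigma_i\sigma_jb_{ij}$ is negative. So $N_\sigma$ has $m=1$ or $m=3$ nonzero entries, and $m=3$ occurs for $\sigma=(1,-1,1,-1)$. From

$$\det\big(\lambda\langle M_\sigma\rangle-|N_\sigma|\big)=\lambda^4-\rho^4\lambda^{4-m}$$

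we get $\mu_\sigma=\rho^{4/m}$, and hence $\mu=\rho^{4/3}$. The Jacobi splitting is compatible, and its iteration matrix $B$ has the eigenvalue $\rho\exp(3\pi\mathrm i/4)$. By Lemmas 3.1(b) and 3.2,

$$\frac{\omega^*-1}{\kappa}\le\frac{1-\rho^2}{1+\sqrt2\rho+\rho^2}\cdot\frac{1+\rho^{4/3}}{1-\rho^{4/3}}\longrightarrow\frac3{2+\sqrt2}\qquad(\rho\to1).\qquad\blacksquare$$

We can now say how far beyond $2/(1+\rho)$ any individual matrix allows one to go.

THEOREM 4.3. *For every real H-matrix,*

$$\omega^*\le1+\kappa\le\frac2{1+\rho^2}.$$

*For each $\rho\in(0,1)$ there is a $2\times2$ H-matrix with $\omega^*=2/(1+\rho^2)$.*

*Proof.* Apply Lemma 3.3 to the Jacobi splitting, with independent uniformly distributed signs. Here $\hat T=J$ has zero diagonal, and $f^\varepsilon_{ij}=1/2$ for $i\ne j$. So (5) reads $\exp(a)Jv\le v$. Consequently

$$\rho^2\le\exp(-2a)=\frac{1-t}{1+t}\qquad\text{whenever } 0<t=\tanh a<\kappa.$$

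This gives $\kappa\le(1-\rho^2)/(1+\rho^2)$, which is the asserted bound.

For equality take

$$A=\begin{pmatrix}1&-\rho\\ \rho&1\end{pmatrix}.$$

Every $N_\sigma$ has exactly one nonzero entry, so $\mu=\rho^2$ and $1+\kappa=2/(1+\rho^2)$. A compatible splitting has $m_{12}=-\xi\rho$ and $m_{21}=\eta\rho$ with $\xi,\eta\in[0,1]$, and then

$$M^{-1}N=\frac1{1+\xi\eta\mu}\begin{pmatrix}-\xi(1-\eta)\mu&(1-\xi)\rho\\-(1-\eta)\rho&-\eta(1-\xi)\mu\end{pmatrix}.$$

Each row of $T$ is a convex combination of the corresponding rows of such matrices. Therefore

$$T=\begin{pmatrix}-\alpha\mu&\beta\rho\\-\beta'\rho&-\alpha'\mu\end{pmatrix},\qquad\alpha,\beta,\alpha',\beta'\ge0,\quad\alpha+\beta\le1,\quad\alpha'+\beta'\le1.$$

We show that the eigenvalues lie in $\Delta(\kappa)=\{\lambda:|\lambda|^2-(1-\mu)\operatorname{Re}\lambda\le\mu\}$. A real eigenvalue satisfies $(\lambda+\alpha\mu)(\lambda+\alpha'\mu)\le0$, so it lies in $[-\mu,0]$. For a nonreal eigenvalue,

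$$|\lambda|^2-(1-\mu)\operatorname{Re}\lambda=\det T-\frac{1-\mu}2\operatorname{tr}T\le\mu\left[\alpha\alpha'\mu+(1-\alpha)(1-\alpha')+\frac{1-\mu}2(\alpha+\alpha')\right].$$

The bracket is affine in each of $\alpha$ and $\alpha'$. At the corners of the unit square it equals $1$ or $(1-\mu)/2$, so it is at most $1$. Lemma 3.1(a) now gives $\omega^*=1+\kappa$. ∎

For symmetric matrices, (6) yields a better upper bound and a computable lower bound.

COROLLARY 4.4. *Let $A$ be a real symmetric H-matrix with positive diagonal, and let $\nu$ be the largest eigenvalue of $D^{-1}A$. Then*

$$1+\frac{1-\rho}{\nu}\le\omega^*\le2-\rho.$$

*For each $\rho\in(0,1)$, the supremum of $\omega^*$ over the Stieltjes matrices of all orders with this $\rho$ is $2-\rho$. The value $2/(1+\rho)$ of Frommer and Mayer equals $\omega^*$ if and only if $-\rho$ is an eigenvalue of $D^{-1}B$.*

*Proof.* The smallest eigenvalue of $D^{-1}\langle A\rangle$ is $1-\rho$. Hence $|x|^T\langle A\rangle|x|\ge(1-\rho)x^TDx$, while $x^TAx\le\nu x^TDx$. The lower bound follows from (6). Averaging (7) over all $\sigma$ gives $\kappa D\preceq\langle A\rangle$, so $\kappa\le1-\rho$.

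The Stieltjes matrices $A=I-\rho(ee^T-I)/(n-1)$ have $\nu=1+\rho/(n-1)$, so for them $\omega^*\to2-\rho$ as $n\to\infty$.

Finally, if $-\rho$ is an eigenvalue of $D^{-1}B$, the relaxed Jacobi method fails at $\omega=2/(1+\rho)$. Otherwise $\nu<1+\rho$, and the lower bound exceeds $2/(1+\rho)$. ∎

As an example, take the nine-point Laplacian on an $N\times N$ grid, $N\ge2$, with $8$ on the diagonal and $-1$ for each horizontal, vertical or diagonal neighbor. With $\gamma=\cos(\pi/(N+1))$, its extreme eigenvalues are $8-4\gamma-4\gamma^2$ and $8+4\gamma^2$. Reversing the signs of the positive eigenvector on every second grid line gives an eigenvector for the largest eigenvalue. This vector minimizes (6), and so

$$\omega^*=1+\frac{2-\gamma-\gamma^2}{2+\gamma^2},\qquad\text{whereas}\qquad\frac2{1+\rho}=1+\frac{2-\gamma-\gamma^2}{2+\gamma+\gamma^2}.$$

The admissible overrelaxation exceeds that of [2] by a factor tending to $4/3$. The partition into odd and even grid lines rules out any further gain.

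In general, the exact endpoint is hard to compute.

COROLLARY 4.5. *Given a rational Stieltjes matrix $A$ and a rational $\omega>0$, it is NP-hard to decide whether (1) fails to converge for some compatible multisplitting.*

*Proof.* Take a connected simple graph on $n\ge2$ vertices, with Laplacian $L$ and maximum cut size $m$. Deciding whether $m\ge q$ for a given positive integer $q$ is NP-complete [4]. (Connectedness is no restriction, since joining two components by an edge increases $m$ by one.) Let $A=L+n^{-4}I$, and write $\|y\|_A^2=y^TAy$. By (6) and (7),

$$\frac1\kappa=\max_{\sigma,\;y\ne0}\frac{\|Sy\|_A^2}{\|y\|_A^2}.$$

Since $\max_\sigma\sigma^TL\sigma=4m$, the choice $y=e$ gives $1/\kappa\ge1+4mn^3$.

For an upper bound write $y=\alpha e/\sqrt n+z$ with $z\perp e$. Two components of $z$ differ by at least $\|z\|_2/\sqrt n$, and their vertices are joined by a path with fewer than $n$ edges. Hence $z^TLz\ge\|z\|_2^2/n^2$. Also $\|A\|_2\le2n$. Thus

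$$\|y\|_A^2\ge\frac{\alpha^2}{n^4}+\frac{\|z\|_2^2}{n^2},\qquad\|Sy\|_A\le|\alpha|\sqrt{\frac1{n^4}+\frac{4m}n}+\sqrt{2n}\,\|z\|_2 .$$

The Cauchy–Schwarz inequality gives $1/\kappa\le1+(4m+2)n^3$. So $m\ge q$ if and only if $1/\kappa\ge1+4qn^3$. By Theorem 4.1, this holds if and only if some compatible multisplitting fails to converge for $\omega=1+1/(1+4qn^3)$. ∎

The convergence proofs in Theorems 4.1 and 4.2 use the multisplitting only through (3) and $\rho(T)<1$. Suppose that $A$ is an M-matrix and that the splittings are weak regular, that is, $M_k^{-1}\ge0$ and $M_k^{-1}N_k\ge0$. Then (3) holds with $Q=P$ and $\hat T=T$, and $\rho(T)<1$ by [8]. Hence, for M-matrices, both theorems remain true for the larger class of all weak regular multisplittings. In particular, if (1) converges for a Stieltjes matrix and a given $\omega>0$ with every block Jacobi splitting into at most two blocks, then it converges with every weak regular multisplitting.

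All our results concern the extrapolated method (1). We make no claim about the corresponding fixed-matrix problem for the SOR-type methods of [2].

## REFERENCES

1. A. Avidor and U. Zwick, Rounding two and three dimensional solutions of the SDP relaxation of MAX CUT, in *APPROX–RANDOM 2005*, Lecture Notes in Comput. Sci. 3624, Springer, Berlin, 2005, pp. 14–25.
2. A. Frommer and G. Mayer, Convergence of relaxed parallel multisplitting methods, *Linear Algebra Appl.* 119:141–152 (1989).
3. A. Frommer and D. B. Szyld, H-splittings and two-stage iterative methods, *Numer. Math.* 63:345–356 (1992).
4. M. R. Garey, D. S. Johnson, and L. Stockmeyer, Some simplified NP-complete graph problems, *Theoret. Comput. Sci.* 1:237–267 (1976).
5. M. X. Goemans and D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *J. Assoc. Comput. Mach.* 42:1115–1145 (1995).
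6. J. F. C. Kingman, A convexity property of positive matrices, *Quart. J. Math. Oxford* (2) 12:283–284 (1961).
7. A. Neumaier and R. S. Varga, Exact convergence and divergence domains for the symmetric successive overrelaxation iterative (SSOR) method applied to H-matrices, *Linear Algebra Appl.* 58:261–272 (1984).
8. D. P. O'Leary and R. E. White, Multi-splittings of matrices and parallel solution of linear systems, *SIAM J. Algebraic Discrete Methods* 6:630–640 (1985).
9. S. Poljak and J. Rohn, Checking robust nonsingularity is NP-hard, *Math. Control Signals Systems* 6:1–9 (1993).
10. R. S. Varga, *Matrix Iterative Analysis*, Prentice-Hall, Englewood Cliffs, N.J., 1962.
11. D. Wang, On the convergence of the parallel multisplitting AOR algorithm, *Linear Algebra Appl.* 154–156:473–486 (1991).
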